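# A HÖLDER ERROR BOUND FOR TIME-INVARIANT CONTINUOUS LINEAR PROGRAMS IN GENERAL POSITION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The complementarity problem formed by a continuous linear program and its dual is studied. The constraints are those of a finite-dimensional time-invariant system, with no sign or rank restrictions, and the resources and costs are piecewise analytic. An explicit general position condition, which holds generically, is introduced. When the costs satisfy it, a power of the duality gap is shown to bound, on bounded sets, the distance between the integrals of two primal solutions. Nothing is assumed about singular arcs or the number of switches. When the resources satisfy it too, a bounded solution of the complementarity problem, if one exists, is unique and strictly complementary. The condition on the costs is necessary for uniqueness if arbitrary upper bounds may be added. Under boundedness and Slater conditions, Hölder stability and a convergence rate for discrete approximations follow.

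## 1. Introduction.

Karamardian (1969) proved that the system $X\ge0$, $f(X)\ge0$, $Xf(X)=0$ has exactly one solution when $f$ is continuous and strongly monotone. Bodo and Hanson (1974) considered its continuous analogue,

$$X(t)\ge0,\qquad f(X,t)\ge0,\qquad X(t)f(X,t)=0,\qquad 0\le t\le T. \tag{1.1}$$

They observed that the duality theory of continuous programming gave no uniqueness. Their aim was to obtain unique primal and dual solutions from (1.1), without restricting the matrix $B$ of the program.

Strong monotonicity cannot achieve this for a linear program. There $f$ is affine with a skew linear part, so $\int (X-Y)(f(X)-f(Y))\,dt=0$, and the hypothesis of their Corollary 5.4 is never met. We prove a substitute. Suppose that $B$ is constant, that the kernel has the form $Fe^{(t-s)A}G$, and that the resources and costs are piecewise analytic and in general position (Definition 2.3). If (1.1) has a bounded solution $\bar X$, then there is $\theta>0$ such that

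$$\max_t\Big|\int_0^t(X-\bar X)\,ds\Big|\le C\Big(\int_0^T X(t)f(X,t)\,dt\Big)^{\theta} \tag{1.2}$$

for all $X$ in a bounded set with $X\ge0$ and $f(X,\cdot)\ge0$. The class contains the bottleneck problems of Bellman (1957). It also contains time-invariant linear control problems with polyhedral mixed constraints and state constraints of any order.

In finite linear programming such a bound is due to Hoffman (1952). For continuous programs, existence and duality were established by Tyndall (1965), Levinson (1966) and Grinold (1970). Perold (1981) characterized the right analytic extreme points by rank conditions on a matrix pencil, and our notion of basis is his. Weiss (2008) proved uniqueness for nondegenerate separated programs with linear data; see also Shindin and Weiss (2015). Our general position condition is modelled on his and on that of Pontryagin et al. (1962). Quincampoix and Veliov (2013) obtained Hölder estimates for bang-bang solutions of linear problems in which only the control is constrained. Felgenhauer (2016) treated discretization for a prescribed bang-singular-bang structure. We know of no earlier estimate like (1.2) that allows arbitrary singular arcs and state constraints. The difficulty is that the solution has no structure known in advance: junction times may accumulate, as Robbins (1980) found for third order state constraints.

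Section 2 defines the problem and general position. Section 3 is the core of the paper. It shows that a feasible pair with a small gap nearly follows a single complementary pattern on most short intervals. The error bound, uniqueness, strict complementarity and a converse are proved in Section 4. Section 5 treats perturbation and discrete approximation. The exponent $\theta$ comes from a compactness argument, and we do not compute it.

Inequalities between functions hold almost everywhere, and the inner product of vectors is written by juxtaposition. The symbol $\partial$ denotes the distributional derivative. A function is *piecewise analytic* if $[0,T]$ splits into finitely many pieces, on each of which it agrees with a function analytic on the closed piece. The letter $C$ denotes a positive constant that may change from line to line.

## 2. The Problem and General Position.

We consider the following pair of programs, with $z\in L^\infty_n[0,T]$ and $w\in L^1_m[0,T]$.

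**Primal Problem.** Maximize $\ell(z)=\int_0^T c(t)z(t)\,dt$ subject to $z\ge0$ and

$$0\le\psi(z,t)=a(t)-Bz(t)+\int_0^tK(t-s)z(s)\,ds. \tag{2.1}$$

**Dual Problem.** Minimize $L(w)=\int_0^T a(t)w(t)\,dt$ subject to $w\ge0$ and

$$0\le\Psi(w,t)=B^Tw(t)-c(t)-\int_t^TK^T(s-t)w(s)\,ds. \tag{2.2}$$

**ASSUMPTION 2.1.** Throughout, $B$ is a constant matrix, $K(t)=Fe^{tA}G$ for constant matrices $F,A,G$ with $A$ of order $r\geq1$, and $a$ and $c$ are piecewise analytic.

Bellman's model is the case $A=0$. Put $N=n+m$, $x=(z,\psi(z))$ and $y=(\Psi(w),w)$. For all $z$ and $w$, feasible or not, Fubini's theorem gives

$$\int_0^T x(t)y(t)\,dt=L(w)-\ell(z). \tag{2.3}$$

We call this number the *gap*. Problem (1.1), with $X=(w,z)$ and $f=(\psi,\Psi)$, asks for bounded $z$ and $w$ such that

$$x\ge0,\qquad y\ge0,\qquad xy=0. \tag{2.4}$$

Consider the $m\times N$ rational matrix

$$P(\sigma)=[\,B-F(\sigma I-A)^{-1}G,\ \ I\,].$$

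Ranks are taken over the field of rational functions. Let $\tilde B=[B,I]$ and $\tilde G=[G,0]$. For a set $J$ of $m$ columns put

$$\mathcal P_J(\sigma)=\begin{pmatrix}\sigma I-A&-\tilde G_J\\-F&\tilde B_J\end{pmatrix},\qquad d_J=\det\mathcal P_J=\det(\sigma I-A)\det P_J. \tag{2.5}$$

Each $d_J$ is a polynomial of degree at most $r$.

**DEFINITION 2.2.** The set $J$ is a *basis* if $d_J\not\equiv0$. A *circuit* is a polynomial vector $p=(p_z,p_\psi)$ with coprime entries whose support is minimal among the nonzero null vectors of $P$. A *cocircuit* $q=(q_z,q_\psi)$ is defined in the same way, with the row space of $P$ in place of its null space.

Up to real multiples there are finitely many circuits and cocircuits, and we fix one for each support. By Cramer's rule their entries have degree at most $r$.

**DEFINITION 2.3.** The cost $c$ is in *general position* if none of the functions

$$\gamma_p=-p_z(-\partial)\,c\qquad(p\text{ a circuit})$$

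vanishes identically on an interval. The resource vector $a$ is in general position if the same is true of the functions $\alpha_q=q_\psi(\partial)\,a$, $q$ a cocircuit. These functions are computed separately on each piece.

The substitution $t\to T-t$ turns the Dual Problem into a Primal Problem of the same class. It exchanges circuits with cocircuits, and hence the two parts of the definition. We therefore state most results for $c$ only.

**LEMMA 2.4.** Let $\lambda$ be real and not an eigenvalue of $A$. For any piecewise analytic $c$, the cost $c(t)+e^{-\lambda t}b$ is in general position for all $b\in\mathbb R^n$ outside finitely many hyperplanes. If $A=0$, the same holds for $c(t)+tb$.

PROOF. It suffices to show that, for each circuit, the linear map taking $b$ to the change in $\gamma_p$ is not zero. In the first case the change is $-e^{-\lambda t}p_z(\lambda)b$. If $p_z(\lambda)=0$, then $Pp=0$ gives $p_\psi(\lambda)=0$, which contradicts coprimality. In the second case the change is $p_z'(0)b-t\,p_z(0)b$. If $p_z(0)=p_z'(0)=0$, then again $p(0)=0$. ∎

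**LEMMA 2.5.** Let $p$ be a polynomial null vector of $P$, and $q$ a polynomial vector in its row space. For all $z$ and $w$,

$$p(-\partial)\,y=-p_z(-\partial)\,c,\qquad q(\partial)\,x=q_\psi(\partial)\,a\qquad\text{on }(0,T). \tag{2.6}$$

PROOF. Let $\phi\in C_c^\infty(0,T)$. Taking Laplace transforms shows that adding $p_z(\partial)\phi$ to $z$ adds $p(\partial)\phi$ to $x$. By (2.3), $\int y\,p(\partial)\phi=-\int c\,p_z(\partial)\phi$. Likewise, adding $q_\psi(-\partial)\phi$ to $w$ adds $q(-\partial)\phi$ to $y$, and (2.3) gives the second identity. ∎

Let $J$ be a basis. For $i\in J$ and $j\notin J$, the $(i,j)$ entry of $P_J^{-1}P$ is $d_{ij}/d_J$, where $d_{ij}=\pm d_{J\cup\{j\}\setminus\{i\}}$. Lemma 2.5 therefore gives the two halves of a simplex tableau:

$$\begin{aligned}d_J(\partial)x_i+\sum_{j\notin J}d_{ij}(\partial)x_j&=g^J_i\qquad(i\in J),\\ d_J(-\partial)y_j-\sum_{i\in J}d_{ij}(-\partial)y_i&=g^J_j\qquad(j\notin J).\end{aligned} \tag{2.7}$$

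On each piece the right sides are analytic and do not depend on $z$ or $w$.

Let $Z$ be the finite set consisting of $0$, $T$, the endpoints of the pieces, and the isolated zeros of all the functions $g^J_i$, $g^J_j$ and $\gamma_p$. There is $C_0\ge1$ such that each right side $g$ in (2.7) satisfies $|g'(t)|\le C_0|g(t)|/\operatorname{dist}(t,Z)$.

**DEFINITION 2.6.** An interval $I\subset[0,T]$ is *admissible* if $\operatorname{dist}(I,Z)\ge C_0|I|$ and every root of every nonzero $d_J$ has modulus at most $1/|I|$.

Subintervals of admissible intervals are admissible. Among the dyadic subintervals of $[0,T]$ of any one length, the number of inadmissible ones is bounded independently of that length.

## 3. Separation Theorems.

For a feasible pair define the *overlap* of an interval $I$ by

$$E(I)=\sum_{j=1}^N\Big(\int_Ix_j\,dt\Big)\Big(\int_Iy_j\,dt\Big). \tag{3.1}$$

It increases with $I$. It vanishes exactly when, for each $j$, one of $x_j$ and $y_j$ is zero throughout $I$. Theorem 3.5 will show that, if the gap is small, the overlap of most short intervals lies below any prescribed power of their length. General position is not used in this section.

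The sizes of the variables on a short interval are unknown, and may differ by arbitrary powers of its length. We therefore need estimates that are uniform under rescaling each variable separately.

**DEFINITION 3.1.** A *normalized system* consists of the following.

i) Real polynomials $d_J$, $|J|=m$, of degree at most $r$ and not all zero. The nonzero ones have their roots in the closed unit disc.

ii) Nonnegative functions $x\in L_N^\infty(0,1)$ and $y\in L_N^1(0,1)$, each component having integral at most 1.

iii) For every $J$ with $d_J\not\equiv0$, equations (2.7) on $(0,1)$, with $d_{ij}=\pm d_{J\cup\{j\}\setminus\{i\}}$ and with $C^1$ right sides satisfying $|g'|\le|g|$.

A feasible pair and an admissible interval $I=[t_I,t_I+|I|]$ with $E(I)>0$ give such a system. Each term of (3.1) is at most $E(I)$, so we can choose $\lambda_j>0$ with $\int_Ix_j\le\lambda_j$ and $\lambda_j\int_Iy_j\le E(I)$. Put

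$$\tilde x_j(t)=\frac{|I|}{\lambda_j}x_j(t_I+|I|t),\qquad \tilde y_j(t)=\frac{|I|\lambda_j}{E(I)}y_j(t_I+|I|t),\qquad \tilde d_J(\sigma)=d_J(\sigma/|I|)\prod_{j\in J}\lambda_j. \tag{3.2}$$

Substitution in (2.7) verifies iii). The overlaps of subintervals are divided by $E(I)$, and

$$\int_0^1\tilde x\tilde y\,dt=\frac{|I|}{E(I)}\int_Ixy\,dt. \tag{3.3}$$

Write $x^\rho(t)$ and $y^\rho(t)$ for averages over $(t,t+\rho)$. The next lemma says that complementarity survives averaging, uniformly over all normalized systems. It is an estimate of compensated compactness type (Murat, 1978). The last step of its proof is the iteration of Campanato (1964).

**LEMMA 3.2.** There is $C=C(N,r)$ such that every normalized system satisfies

$$\int_{1/4}^{1/2}x^\rho y^\rho\,dt\le C\Big(\int_0^1xy\,dt+\rho^{1/2}\Big),\qquad\rho=2^{-4},2^{-5},\dots. \tag{3.4}$$

PROOF. All constants in this proof depend only on $N$ and $r$. By the Hardy–Littlewood maximal inequality there are $t_1\in(1/8,1/4)$ and $t_2\in(3/4,7/8)$ such that

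$$\int_{|t-t_e|<\rho}(|x|+|y|)\,dt\le C\rho\qquad(0<\rho\le1/8,\ e=1,2). \tag{3.5}$$

Let $U=(t_1,t_2)$ and

$$\Phi(\tau)=\int_Ux(t-\tau)y(t)\,dt,\qquad|\tau|\le1/8.$$

This function is continuous and nonnegative, and $\int\Phi\le N$. Fix a smooth $\beta\ge0$ with compact support in $(-1,1)$, integral 1, and $\beta\ge1/2$ on $[-1/2,1/2]$. Put $\beta_\rho(\tau)=\rho^{-1}\beta(\tau/\rho)$.

Let $D(\sigma)$ be the monic multiple of $\sigma\prod d_J(\sigma)$, the product being over the nonzero $d_J$. Its degree $\nu$ is at most $1+r2^N$.

*Step 1.* We claim that, for $\rho\le1/8$,

$$\Big|\int\Phi\,D(\partial)\phi\,d\tau\Big|\le C\rho \tag{3.6}$$

whenever $\phi\in C_c^\infty(-\rho,\rho)$ and $|\phi^{(l)}|\le\rho^{\nu-1-l}$ for $l\le\nu+r$.

We use the tableau that is best conditioned at scale $\rho$. Choose $J$ to maximize $|\text{leading coefficient of }d_J|\,\rho^{-\deg d_J}$, and call the maximum $\Lambda$. By i), the coefficient of $\sigma^l$ in any $d_{J'}$ has modulus at most $C\Lambda\rho^l$. Define

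$$\eta=(D/d_J)(\partial)\phi,\qquad\omega=d_J(\partial)\eta=D(\partial)\phi,\qquad\omega_{ij}=d_{ij}(\partial)\eta.$$

All are supported in $(-\rho,\rho)$. We have $|\eta^{(l)}|\le C\Lambda^{-1}\rho^{-1-l}$ for $l\le r$, and hence $|\omega|,|\omega_{ij}|\le C/\rho$. Also $\int\eta=0$, because $\sigma$ divides $D/d_J$.

Let $g$ be a right side of (2.7) for this $J$. Testing its equation against $\beta_\rho(\cdot-t_1)$ and using (3.5) gives $|\int g\,\beta_\rho(\cdot-t_1)|\le C\Lambda$. Since $|g'|\le|g|$, the function $g$ does not change sign and varies by a bounded factor. So $|g'|\le|g|\le C\Lambda$ on $(0,1)$.

Write $\check\eta(\tau)=\eta(-\tau)$. As $\int\eta=0$, both $\eta*g$ and $\check\eta*g$ are $O(\rho)$ on $U$. Convolving the two halves of (2.7) with $\eta$ and $\check\eta$ respectively, we obtain on $U$

$$\omega*x_i=-\sum_{j\notin J}\omega_{ij}*x_j+O(\rho),\qquad\check\omega*y_j=\sum_{i\in J}\check\omega_{ij}*y_i+O(\rho). \tag{3.7}$$

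If $\zeta$ is $\omega$ or one of the $\omega_{ij}$, then for any indices $j,j'$,

$$\int_U(\zeta*x_j)y_{j'}-\int_Ux_j(\check\zeta*y_{j'})=\iint\zeta(t-s)\,[1_U(t)-1_U(s)]\,x_j(s)y_{j'}(t)\,ds\,dt.$$

Only points $s,t$ within $\rho$ of the same endpoint of $U$ contribute. By (3.5) the difference is therefore $O(\rho)$. Using this together with (3.7) and ii),

$$\begin{aligned}\int\Phi\,\omega\,d\tau&=\sum_{i\in J}\int_U(\omega*x_i)y_i+\sum_{j\notin J}\int_U(\omega*x_j)y_j\\&=\sum_{j\notin J}\int_Ux_j\Big(\check\omega*y_j-\sum_{i\in J}\check\omega_{ij}*y_i\Big)+O(\rho)=O(\rho).\end{aligned}$$

This proves (3.6). The basis $J$ depends on $\rho$, but $D$ does not.

*Step 2.* Let $\mathcal U$ be the $\nu$-dimensional space of solutions of $D(-\partial)u=0$. Call $\chi\in C_c^\infty(-\rho,\rho)$ a *$\rho$-test function* if $|\chi^{(l)}|\le\rho^{-1-l}$ for $l\le r$. We use two facts.

(a) Every $\rho$-test function can be written as $\beta_\rho u+D(\partial)\phi$, with $u\in\mathcal U$ and with $\phi/C$ as in (3.6). To see this, choose $u$ so that $\chi-\beta_\rho u$ is orthogonal to $\mathcal U$, and solve for $\phi$ with zero data at $-\rho$. Orthogonality makes $\phi$ vanish near $\rho$.

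(b) For $u\in\mathcal U$ we have $\rho\sup_{(-\rho,\rho)}|u'|\le C\sup_\chi|\int u\chi|$, where $\chi$ ranges over the $\rho$-test functions. This is equivalence of norms in finite dimensions.

The constants in both facts are uniform. Indeed, rescaling $(-\rho,\rho)$ to $(-1,1)$ replaces $D$ by a monic polynomial with roots in the closed unit disc, and these polynomials form a compact family.

Let $\Pi_\rho$ be the orthogonal projection of $\Phi$ on $\mathcal U$ in $L^2(\beta_\rho\,d\tau)$. By (a) and (3.6),

$$\Big|\int(\Phi-\Pi_\rho)\chi\,d\tau\Big|\le C\rho\quad\text{for every }\rho\text{-test function }\chi. \tag{3.8}$$

A $\rho$-test function is a fixed multiple of a $2\rho$-test function. So (3.8) and (b) give $|\Pi_\rho'-\Pi_{2\rho}'|\le C$ on $(-\rho,\rho)$. Since $\int\Phi\le N$, they also give $|\Pi_{1/8}'|\le C$ on $(-1/8,1/8)$. Thus $|\Pi_\rho'|\le C\log(1/\rho)$ on $(-\rho,\rho)$ for dyadic $\rho\le1/8$.

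The function $\beta_\rho-\beta_{\rho/2}$ has integral zero, so (3.8) now yields

$$\Big|\int\Phi\,(\beta_\rho-\beta_{\rho/2})\,d\tau\Big|\le C\rho\log(1/\rho).$$

Summing over smaller dyadic scales and using the continuity of $\Phi$, we get $\int\Phi\beta_\rho\le\Phi(0)+C\rho^{1/2}$. Finally $\Phi(0)\le\int_0^1xy$, and nonnegativity gives

$$\int_{1/4}^{1/2}x^\rho y^\rho\,dt\le\rho^{-1}\int_{-\rho}^{\rho}\Phi\,d\tau\le4\int\Phi\,\beta_{2\rho}\,d\tau.\qquad∎$$

We shall apply the following classical result to a limit of normalized systems.

**THEOREM 3.3.** (Goldman and Tucker, 1956) If a finite linear program and its dual are both feasible, they have optimal solutions in which exactly one member of each complementary pair of variables is positive.

**LEMMA 3.4.** Let $\eta_1,\eta_2,\dots$ be any positive numbers. There are $\delta>0$ and $l_0$, depending only on these numbers and on $N$ and $r$, with the following property. If a feasible pair and an admissible interval $I$ satisfy

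$$|I|\int_Ixy\,dt<\delta E(I),$$

then for some $l$ with $1\le l\le l_0$, one of the $2^l$ equal parts $I'$ of $I$ has $E(I')\le\eta_lE(I)$.

PROOF. Suppose not. By (3.2) and (3.3) there is a sequence of normalized systems with $\int xy\to0$, in the $e$-th of which every dyadic interval of length $2^{-l}$, $1\le l\le e$, has overlap greater than $\eta_l$.

In each system multiply all the polynomials and right sides by a common factor, so that the largest modulus of a coefficient is 1. Testing (2.7) against a fixed bump function shows, as in Step 1 above, that the right sides are bounded in $C^1$. Pass to a subsequence along which $m$, the set of bases and the signs in iii) are fixed, and along which:

- the polynomials converge, not all to zero;
- the right sides converge uniformly to Lipschitz functions;
- $x$ and $y$ converge vaguely to finite nonnegative measures on $(0,1)$, again denoted by $x$ and $y$.

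Equations (2.7) pass to the limit. By (3.4) and Fatou's lemma,

$$\int_{1/4}^{1/2}x^\rho y^\rho\,dt\le C\rho^{1/2}. \tag{3.9}$$

Choose $J$ so that the limit $d_J$ is nonzero and has the largest degree, say $d$. Let $\mu_{ij}$ be the coefficient of $\sigma^d$ in $d_{ij}$ divided by that in $d_J$. Define a linear map $H:\mathbb R^{2N}\to\mathbb R^N$ by

$$H(x,y)_i=x_i+\sum_{j\notin J}\mu_{ij}x_j\quad(i\in J),\qquad H(x,y)_j=y_j-\sum_{i\in J}\mu_{ij}y_i\quad(j\notin J).$$

Note that

$$H(x,y)=H(x^*,y^*)\quad\text{implies}\quad(x-x^*)(y-y^*)=0. \tag{3.10}$$

Apply $H$ to the limit measures, and put $u=H(x,y)$. By (2.7), $\partial^du$ is a Lipschitz function plus derivatives of order less than $d$ of finite measures. Hence $u$ is a function of bounded variation, which we take to be right continuous. Its averages are $u^\rho=H(x^\rho,y^\rho)$. So every value $u(t)$ lies in the closed cone $H(\mathbb R^{2N}_+)$.

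For $S\subset\{1,\dots,N\}$, let $V_S$ be the image under $H$ of the space of pairs $(x^*,y^*)$ with $x^*$ supported in $S$ and $y^*$ supported outside $S$. Choose $t_0\in(1/4,1/2)$ to minimize the number of sets $S$ with $u(t_0)\in V_S$. By right continuity, for $t$ slightly larger than $t_0$ the value $u(t)$ lies in no $V_S$ that misses $u(t_0)$. By minimality it lies in every $V_S$ that contains $u(t_0)$.

The conditions $H(x^*,y^*)=u(t_0)$, $x^*\ge0$, $y^*\ge0$ are the constraints of a finite linear program and its dual, and they can be satisfied. By Theorem 3.3 they have a solution in which $x^*$ has support exactly $S$ and $y^*$ has support exactly the complement of $S$, for some $S$.

Now take $t$ in a sufficiently short interval $(t_0,t_3)\subset(1/4,1/2)$ and $\rho$ small. Then $u^\rho(t)$ lies in $V_S$ and is close to $u(t_0)$. It therefore equals $H(x^*,y^*)$ for a pair with the same supports, whose nonzero entries exceed a fixed $c_0>0$. By (3.10),

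$$x^\rho y^\rho=x^\rho y^*+x^*y^\rho\ge c_0\Big(\sum_{j\notin S}x_j^\rho+\sum_{j\in S}y_j^\rho\Big).$$

Integrate over $(t_0,t_3)$ and let $\rho\to0$ in (3.9). We find that the measures $x_j$, $j\notin S$, and $y_j$, $j\in S$, vanish on $(t_0,t_3)$.

Fix a closed dyadic interval inside $(t_0,t_3)$. Along our sequence, one factor of each term of its overlap tends to 0 and the other is at most 1. So its overlap tends to 0, a contradiction. ∎

The numbers $\eta_l$ are arbitrary. The gain on one part can therefore be made to outweigh the small size of that part.

**THEOREM 3.5.** For each $M\ge1$ there are $\kappa=\kappa(N,r,M)\in(0,1)$ and a constant $C$, depending on $M$ and the data, with the following property. Let a feasible pair have gap at most $\epsilon$, and put $E_0=E([0,T])$. For each $h=2^{-e}T$, the dyadic intervals of length $h$ which are inadmissible, or which have

$$E(I)>C(h^M+\epsilon),$$

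have total length at most $C\big(h+(E_0h)^\kappa\big)$.

PROOF. Apply Lemma 3.4 with $\eta_l=2^{-(M+2)l2^l}$. The function

$$\kappa\mapsto2^{l(M+1)\kappa}\big(1-2^{-l}+2^{-l}\eta_l^\kappa\big)$$

equals 1 at $\kappa=0$, where its derivative is $-l\log2$. Fix $\kappa\in(0,1/(2M+2)]$ so small that this function is at most 1 for every $l\le l_0$. Put

$$W(I)=\big(E(I)/|I|^{M+1}\big)^\kappa.$$

If $I$ is divided into the $2^l$ parts supplied by Lemma 3.4, the monotonicity of $E$ and the choice of $\kappa$ give

$$\sum_{I'}|I'|\,W(I')\le|I|\,W(I). \tag{3.11}$$

Start with the maximal admissible dyadic intervals of length at least $h$. They cover all the admissible dyadic intervals of length $h$. The parent of each is inadmissible, so there are at most $C$ of each length. Their sum $\sum|I|W(I)$ is therefore at most $E_0^\kappa\sum|I|^{1-(M+1)\kappa}\le CE_0^\kappa$.

Divide an interval by Lemma 3.4 whenever $|I|\ge2^{l_0}h$ and $|I|\epsilon<\delta E(I)$, and repeat as long as possible. The final intervals have length at least $h$. By (3.11) they satisfy $\sum|I|W(I)\le CE_0^\kappa$.

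A final interval has either $E(I)\le T\epsilon/\delta$ or $|I|<2^{l_0}h$. Among those of the second kind, the ones with $E(I)>|I|^M$ have $W(I)\geq(2^{l_0}h)^{-\kappa}$, so their total length is at most $C(E_0h)^\kappa$. Every other final interval has $E(I)\le C(h^M+\epsilon)$, and so do its subintervals. The inadmissible intervals of length $h$ have total length at most $Ch$. ∎

## 4. Error Bounds and Uniqueness Theorems.

General position now turns a small overlap into a basis. When $c$ is in general position, let $k$ be the largest order of a zero of any $\gamma_p$ on a closed piece, with $k=0$ if there are no zeros. The following is our main result.

**THEOREM 4.1.** Let $c$ be in general position. There is $\theta=\theta(N,r,k)>0$, and for each $R$ a constant $C$ depending on $R$ and the data, with the following property. Let $z^1,z^2$ be feasible for the Primal Problem and $w$ feasible for the Dual Problem, with

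$$\|z^i\|_\infty\le R,\qquad\|w\|_1\le R,\qquad L(w)-\ell(z^i)\le\epsilon\qquad(i=1,2).$$

Then

$$\max_{0\le t\le T}\Big|\int_0^t(z^1-z^2)\,ds\Big|\le C\epsilon^\theta. \tag{4.1}$$

PROOF. Let $x^1,x^2$ correspond to $z^1,z^2$, and put $x=(x^1+x^2)/2$ and $v=x^1-x^2$. Then $|v_j|\le2x_j$. The pair $(x,y)$ is feasible, with gap at most $\epsilon$ and $E_0\le C$.

Put $M=3r+k+3$, and take any $h=2^{-e}T\le1/4$ with $h^M\ge\epsilon$. By Theorem 3.5, the dyadic intervals of length $h$ are admissible and satisfy $E(I)\le Ch^M$, apart from some of total length at most $Ch^\kappa$. Call the unexceptional intervals *good*, and let $I$ be one of them.

*Step 1: a basis on $I$.* For each circuit $p$, the function $\gamma_p$ has constant sign on $I$, and $|\gamma_p|\ge h^k/C$ there. Test the equation $p(-\partial)y=\gamma_p$ of Lemma 2.5 against a nonnegative bump function of height 1 adapted to $I$. This gives

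$$h^{k+1}\le Ch^{-r}\sum_{j\in\operatorname{supp}p}\int_Iy_j\,dt.$$

For a suitable $c_1>0$, then, the set of $j$ with $\int_Iy_j<c_1h^{k+r+1}$ contains the support of no circuit. The corresponding columns of $P$ are independent, and they lie in a basis $J$. For $j\notin J$,

$$\int_I|v_j|\,dt\le2\int_Ix_j\,dt\le\frac{2E(I)}{c_1h^{k+r+1}}\le Ch^{2r+2}. \tag{4.2}$$

*Step 2: the dynamics of a basis.* Let $\xi(t)=\int_0^te^{(t-s)A}G(z^1-z^2)\,ds$. Then $\xi'=A\xi+\tilde Gv$ and $\tilde Bv=F\xi$. By (2.5), $\mathcal P_J(\partial)(\xi,v_J)$ is a constant matrix times $v_{J^c}$, where $J^c$ is the complement of $J$.

Expand at infinity:

$$\mathcal P_J(\sigma)^{-1}=Y(\sigma)+Y_1/\sigma+O(\sigma^{-2}),$$

where $Y$ is a polynomial matrix of degree at most $r$. The polynomial part of $\mathcal P_J^{-1}\mathcal P_J=I$ reads

$$I=Y(\sigma)\mathcal P_J(\sigma)+Y_1\begin{pmatrix}I&0\\0&0\end{pmatrix}.$$

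Apply this identity to $(\xi,v_J)$. We obtain

$$z^1-z^2=R_J\,\xi+S_J(\partial)\,v_{J^c}, \tag{4.3}$$

with a constant matrix $R_J$ and a polynomial matrix $S_J$ of degree at most $r$. Both depend only on $J$ and the data.

Test (4.3) against $\chi\in C_c^\infty(I)$, where $0\le\chi\le1$, $\chi=1$ except within $h^2$ of the ends of $I$, and $|\chi^{(l)}|\le Ch^{-2l}$ for $l\le r$. By (4.2) and the bound on $z^1$ and $z^2$,

$$\Big|\int_I(z^1-z^2)\,dt\Big|\le C\int_I|\xi|\,dt+Ch^2. \tag{4.4}$$

*Step 3: summation.* Put $\Delta(t)=\max_{s\le t}|\int_0^s(z^1-z^2)|$. Integration by parts gives $|\xi(t)|\le C\Delta(t)$. Sum (4.4) over the good intervals contained in $[0,s]$, and use $|z^1-z^2|\le2R$ on the rest of $[0,s]$. It follows that

$$\Delta(t)\le C\int_0^t\Delta(s)\,ds+Ch^\kappa.$$

Gronwall's inequality gives $\Delta(T)\le Ch^\kappa$.

For small $\epsilon>0$, choose $h$ comparable to $\epsilon^{1/M}$ to obtain (4.1) with $\theta=\kappa/M$. For $\epsilon=0$, let $h\to0$. When $\epsilon$ is bounded away from zero, (4.1) is trivial. ∎

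**THEOREM 4.2.** Suppose that (2.4) has a bounded solution $(\bar z,\bar w)$, with corresponding $\bar x$ and $\bar y$.

i) If $c$ is in general position, $\bar z$ is the only optimal solution of the Primal Problem.

ii) If $a$ is in general position, $\bar w$ is the only bounded optimal solution of the Dual Problem.

iii) If both are in general position, then (1.2) holds on bounded sets of feasible pairs. Moreover $\bar x_j+\bar y_j>0$ almost everywhere for each $j$, and the support of $\bar x(t)$ is a basis for almost every $t$.

PROOF. Part i) is Theorem 4.1 with $w=\bar w$ and $\epsilon=0$. Part ii) follows by reversing time. For a feasible pair $(z,w)$, both $L(\bar w)-\ell(z)$ and $L(w)-\ell(\bar z)$ are at most its gap. So Theorem 4.1 and its time reversal give (1.2).

Suppose that, for some circuit $p$, all the $\bar y_j$ with $j\in\operatorname{supp}p$ vanish on a set $\Omega$ of positive measure. We may assume that $\Omega$ lies inside one piece. Write $p(-\partial)\bar y=\sum_{l=0}^r\partial^lf_l$. Each $f_l$ is a linear combination of those $\bar y_j$, so it is bounded and vanishes on $\Omega$.

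Put $u_l=\sum_{i\ge l}\partial^{i-l}f_i$. Then

$$u_0=\gamma_p,\qquad u_{l+1}'=u_l-f_l,\qquad u_{r+1}=0.$$

By upward induction, each $u_l$ is locally absolutely continuous on the piece. The derivative of such a function vanishes almost everywhere on its zero set. By downward induction, each $u_l$ therefore vanishes almost everywhere on $\Omega$. For $l=0$ this contradicts general position.

Hence, for almost every $t$, the indices $j$ with $\bar y_j(t)=0$ give independent columns of $P$, and there are at most $m$ of them. Symmetrically, $\bar x_j(t)=0$ for at most $n$ indices. By complementarity the two sets cover all $N=m+n$ indices. So they are disjoint, and the first is a basis. ∎

We next show that general position is the exact condition. Consider adding upper bounds $x(t)\le b(t)$, with $b$ piecewise analytic. The result is a program of the same class. Its circuits are the vectors $(p,-p)$, so its functions $\gamma_p$ are unchanged.

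Its complementarity problem is solved by any $x=(z,\psi(z))$ with $0\le x\le b$ and any $y=(\Psi(w),w)$, with $w$ bounded and of arbitrary sign, such that

$$y^+x=0,\qquad y^-(b-x)=0. \tag{4.5}$$

Here $y^+$ and $y^-$ are the positive and negative parts of $y$. They serve as the dual variables of the lower and upper bounds.

**THEOREM 4.3.** The cost $c$ is in general position if and only if, for all piecewise analytic $a$ and $b$, any two bounded solutions of the complementarity problem with upper bounds $b$ have the same $z$.

PROOF. If $c$ is in general position, apply Theorem 4.2 to the enlarged program.

Conversely, suppose that $\gamma_p=0$ on an open interval $U$ inside a piece, and let $S$ be the support of $p$. Put $Q(\sigma)=\det(\sigma I-A)P(\sigma)$. For $\phi\in C_c^\infty(U;\mathbb R^m)$, the choice $w=\det(-\partial I-A)\phi$ gives

$$y=(-c,0)+Q(-\partial)^T\phi.$$

The polynomial null vectors of $Q_S$ are the multiples of $p_S$. By the Smith normal form, the system $Q_S(-\partial)^T\phi=(c,0)_S$ has a smooth solution on $U$ provided that $p_S(-\partial)(c,0)_S=0$. This condition is just $\gamma_p=0$. Multiplying such a solution by a cutoff function, we obtain a bounded $w$ with $y_S=0$ on a subinterval $U'$.

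Let $x^0_j(t)=1$ for $j\in S$ and $t\in U'$, and $x_j^0(t)=0$ otherwise. Define $a$ so that $x^0$ has the form $(z^0,\psi(z^0))$, and put $b=2x^0$. Both $a$ and $b$ are piecewise analytic. For every sufficiently small $\varphi\in C_c^\infty(U')$, the function $x^0+p(\partial)\varphi$ is feasible and satisfies (4.5) with this $y$. Since $p_z\ne0$, there are infinitely many such $z$. ∎

**REMARK 4.4.** The form of (4.1) cannot be improved in two respects.

First, maximize $\int_0^1t^kz\,dt$ subject to $0\le z\le1$. Changing $\bar z=1$ to 0 on $[0,h]$ moves the integral of $z$ by $h$ and loses $h^{k+1}/(k+1)$ in the objective. So $\theta\le1/(k+1)$.

Second, maximize $\int_0^1(1-t)z\,dt$ subject to $0\le z\le2$ and $\int_0^tz\le t$. The cost is in general position, and $\bar z=1$, $\bar w=(0,1)$ solve (2.4). Functions that alternate rapidly between 0 and 2 are nearly optimal, yet $|z-\bar z|=1$. So (4.1) fails for every $L^p$ norm of $z$ itself.

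## 5. Applications: Perturbation and Discrete Approximation.

Theorem 4.1 needs no dual optimum, only nearly optimal dual solutions that are bounded in $L^1$. This matters for pure state constraints, whose multipliers are in general measures. The following conditions supply such solutions.

**CONSTRAINT QUALIFICATION 5.1.**

i) The only vector $z\ge0$ with $Bz\le0$ is $z=0$.

ii) There are a feasible $z^0$ and $\delta_0>0$ such that every component of $\psi(z^0,\cdot)$ is at least $\delta_0$.

Zero rows of $B$ are allowed. Condition i) gives

$$|z|\le C|(Bz)^+|\qquad\text{for all vectors }z\ge0. \tag{5.1}$$

By Gronwall's inequality, the functions $z\geq 0$ with $\psi(z)\ge-1$ are then uniformly bounded. The next lemma is a standard duality argument.

**LEMMA 5.2.** Under Constraint Qualification 5.1 the Primal Problem has an optimal solution $\bar z$. For each $\epsilon\in(0,1]$ there is a dual feasible $w$ with $L(w)\le\ell(\bar z)+\epsilon$ and $\|w\|_1\le C$, where $C$ does not depend on $\epsilon$.

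PROOF. For $b\in L_m^2$, let $V(b)$ be the supremum of $\ell(z)$ over $z\in L_n^2$ with $z\ge0$ and $\psi(z)+b\ge0$. By (5.1) and Gronwall's inequality, such $z$ satisfy $\|z\|_2\le C(1+\|b\|_2)$. Weak compactness shows that the supremum is attained when the constraints are consistent, and that the concave function $V$ is upper semicontinuous. For $b=0$ the feasible $z$ are bounded, which gives $\bar z$.

Hence there is $w\in L_m^2$ such that $V(b)\le V(0)+\epsilon+\int wb$ for all $b$. Take $b=s-\psi(z)$, with arbitrary bounded $z\ge0$ and $s\ge0$. Using (2.3), we get

$$L(w)-\int z\,\Psi(w)-\int ws\le V(0)+\epsilon.$$

So $w\ge0$, $\Psi(w)\ge0$ and $L(w)\le V(0)+\epsilon$. Finally, (2.3) gives $\delta_0\|w\|_1\le C\,(L(w)-\ell(z^0))$. ∎

**THEOREM 5.3.** Assume Constraint Qualification 5.1, and let $c$ be in general position. Then the Primal Problem has exactly one optimal solution $\bar z$. If $0\le\epsilon\le1$ and a bounded $z\ge0$ satisfies

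$$\psi(z,\cdot)\ge-\epsilon,\qquad\ell(z)\ge\ell(\bar z)-\epsilon, \tag{5.2}$$

then

$$\max_t\Big|\int_0^t(z-\bar z)\,ds\Big|\le C\epsilon^\theta. \tag{5.3}$$

PROOF. Let $\epsilon>0$ and put $\lambda=\epsilon/(\epsilon+\delta_0)$. The function $z^1=(1-\lambda)z+\lambda z^0$ is feasible and lies within $C\epsilon$ of $z$. Apply Theorem 4.1 to $z^1$, $\bar z$ and the $w$ of Lemma 5.2. This proves (5.3). Letting $\epsilon\to0$ covers the case $\epsilon=0$, which is uniqueness. ∎

The perturbations in the next result need not be analytic or time-invariant.

**COROLLARY 5.4.** Assume the hypotheses of Theorem 5.3. Replace $a$, $c$, $B$ and $K$ by bounded measurable $\hat a(t)$, $\hat c(t)$, $\hat B(t)$ and $\hat K(t,s)$ which differ from them by at most $\epsilon$. For small $\epsilon$ the new program has optimal solutions, and each of them satisfies (5.3).

PROOF. For small $\epsilon$, (5.1) holds uniformly for $\hat B(t)$. So the new feasible sets are uniformly bounded, and they are weak\* compact. For a fixed large $C_1$ they contain $(1-C_1\epsilon)\bar z+C_1\epsilon z^0$. Hence optimal solutions exist, and they satisfy (5.2) with $C\epsilon$ in place of $\epsilon$. ∎

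Take a partition of $[0,T]$ with mesh $h$ that contains the endpoints of the pieces, and let $\Pi$ denote averaging over its cells. The *discrete program* maximizes $\ell(z)$ over step functions $z\ge0$ on this partition with $\Pi\psi(z)\ge0$. It is a finite linear program.

**COROLLARY 5.5.** Assume the hypotheses of Theorem 5.3. For small $h$ the discrete program has optimal solutions, and each such solution $z_h$ satisfies

$$\max_t\Big|\int_0^t(z_h-\bar z)\,ds\Big|\le Ch^\theta.$$

PROOF. For bounded $z$, smoothness of the data on each cell gives

$$\|\psi(\Pi z)-\Pi\psi(z)\|_\infty+|\ell(\Pi z)-\ell(z)|\le Ch(1+\|z\|_\infty).$$

With (5.1) and Gronwall's inequality, this shows that for small $h$ the discrete feasible points are uniformly bounded and satisfy $\psi(z)\ge-Ch$. It also shows that $\Pi\big((1-C_1h)\bar z+C_1hz^0\big)$ is feasible for the discrete program when $C_1$ is large. So $z_h$ exists and satisfies (5.2) with $\epsilon=Ch$. ∎

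As an illustration, minimize $\int_0^T\xi\,dt$ subject to $\xi^{(r)}=u$, $|u|\le1$ and $\xi\ge0$, with given initial values. The state constraint has arbitrary order $r$. Put $z=u+1$, so that $c(t)=-(T-t)^r/r!$. The only circuit is $p=(\sigma^r,-\sigma^r,1)$, and $\gamma_p=1$. Thus Theorem 5.3 and both corollaries apply whenever some control keeps $\xi$ positive on $[0,T]$, however many junctions the optimal trajectory has.
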